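# Hitting or avoiding intervals with the floor function

Claude

*Autonomous unpublished manuscript*

We study how far the floor function can speed up the following problems on a unit-cost real RAM: given a segment and $n$ intervals, decide whether the segment contains an uncovered point, or find a point of it that lies in as few, or as many, intervals as possible. Call a division a *magnification* if its divisor is smaller than 1 in absolute value. We prove that deterministic algorithms with at most $k$ magnifications need $\Omega(n\log n/(k+1)^2)$ steps for the two optimization problems, even if floors, multiplications and integer operations are unrestricted. The decision problem has deterministic complexity $\Theta(n\log n)$ without magnification and $\Theta(n)$ with one, which answers a question of Crama and Ibaraki. With randomization, one magnification also gives linear expected time for the optimization problems. The algorithms use very long integers. They rest on a linear-time method for sorting integers of any size with the four arithmetic operations.

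## 1. Introduction

This paper concerns three problems about a segment $Q$ and $n$ intervals of the real line. The *feasibility* problem asks whether some point of $Q$ lies in none of the intervals. The *minimum* and *maximum covering* problems ask for a point of $Q$ lying in as few, respectively as many, of them as possible.

Crama and Ibaraki [5] studied these problems for balls in $\mathbb{R}^d$, in connection with product positioning. For $d=1$, they proved that all three have complexity $\Theta(n\log n)$ in the algebraic decision tree model (see also Fredman and Weide [8] on the length of a union of intervals). They observed, however, that the two auxiliary problems behind their lower bound take linear time once the floor function is allowed. In their remark 1, they left open whether the same is true of the feasibility problem.

Rounding is known to help with related questions. It gives linear time for the largest gap among $n$ numbers (Gonzalez, see [15]). For the closest pair, it gives linear expected time (Rabin [16]) and $O(n\log\log n)$ deterministic time (Fortune and Hopcroft [7]). Han [9] uses it to sort real numbers in $O(n\sqrt{\log n})$ time, which yields the same bound for our three problems. Integers can be sorted in linear time on machines with shifts or bitwise operations on unbounded words (Paul and Simon [14], Kirkpatrick and Reisch [10]). With only addition, subtraction, multiplication and integer division, the bound in [10] is $O(n+n\log c)$ for integers up to $2^{cn}$.

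Known $\Omega(n\log n)$ bounds for such problems on random access machines exclude rounding, as in [3, 14], or restrict it, as in Dittert and O'Donnell [6]. Lower bounds with unrestricted floors have been obtained for problems of a number-theoretic nature; see e.g. [1, 12].

We show that the effect of the floor function depends on the number $k$ of *magnifications*, that is, of divisions by numbers smaller than 1 in absolute value. A bucketing algorithm needs such a division when it adapts its grid to a small distance found in the data. The results are as follows.

| Algorithms | Feasibility | Minimum and maximum covering |
|---|---|---|
| deterministic, $k=0$ | $\Theta(n\log n)$ | $\Theta(n\log n)$ |
| deterministic, $k\ge1$ fixed | $\Theta(n)$ | $\Theta(n\log n)$ |
| randomized, $k=1$ | $\Theta(n)$ | $\Theta(n)$ expected |
| deterministic, $k$ unrestricted | $\Theta(n)$ | $O(n\log\log n)$ |

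Thus the question of [5] has a positive answer, but the improvement does not extend to deterministic covering algorithms with a bounded number of magnifications. All upper bounds charge one unit per operation, whatever the length of the operands. They delimit what can be proved in this model and are not meant as practical methods.

The model is described in section 2. Section 3 contains the lower bounds. In section 4, we sort arbitrary integers in linear time and deduce the result on feasibility. Section 5 gives the algorithms for the covering problems.

## 2. Definitions and model of computation

An instance consists of a segment $Q=[l,u]$ and of intervals $B_1,\dots,B_n$ with real endpoints, either all closed or all open. The *depth* of a point is the number of intervals containing it. Following [5], we write MIN-CLOSED, MIN-OPEN, MAX-CLOSED and MAX-OPEN for the four problems of minimizing or maximizing the depth over $Q$. Once the endpoints are sorted, each of them, and the feasibility problem, is solved by a scan in $O(n)$ time [5, theorem 4]. Logarithms are to base 2.

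A *program* operates on real registers. In one step it can load a constant, perform one of $+,-,\times,/,\lfloor\cdot\rfloor$, branch on a sign, or copy a register using direct or indirect addressing. An indirect address is the floor of a register. A program never divides by zero on an admissible input, and it gives a yes/no answer by halting in one of two states. Programs are deterministic unless stated otherwise; a randomized program may also draw a uniform element of $\{1,\dots,n\}$.

For the lower bounds, we additionally allow any integer-valued function of the floors of a bounded number of registers to be evaluated in one step. This includes shifts and bitwise operations. Note that a division by an integer is never a magnification.

The *outcomes* of a run are the signs it tests and the values of the floors it takes. They determine which instructions are executed and which registers are accessed. Once they are fixed, every register holds a rational function of the input. These functions are computed by a *straight-line program*, that is, a sequence of operations $+,-,\times,/$ on inputs and real constants, in which the floors appear as constants. A straight-line program is *defined* at a point if none of its divisors vanishes there.

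We call a program *local* if, for some constant $c$, each of these rational functions involves at most $c$ input numbers and is a quotient of polynomials of degree at most $c$. This places no restriction on computations with integers already obtained by rounding. The algorithms for real data in this paper are local.

We use two classical results.

**Fact 1** (Ben-Or [4]). If membership in $W\subseteq\mathbb{R}^n$ is decided by a computation tree of depth $s$ with real constants, the operations $+,-,\times,/$ and sign tests, then $W$ has at most $2^{O(s+n)}$ connected components.

**Fact 2** (Baur and Strassen [2]). If a straight-line program of length $s$ computes $G(x_1,\dots,x_n)$, then one of length $O(s+n)$, defined at the same points, computes $G$ and all its first partial derivatives.

## 3. Lower bounds

Consider a program that halts within $T$ steps on every admissible input. A point $p$ is *$t$-stable* if all admissible inputs in some neighborhood of $p$ produce the same outcomes during the first $t$ steps. It is *stable* if this holds for the whole run.

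Our plan is to show that a fast program with few magnifications has a stable point in a small set that is invariant under permutations of the coordinates. We start from the observation, familiar from arguments such as those in [1], that floors are harmless on a small enough neighborhood.

**Lemma 1.** Let $p$ be admissible and $t$-stable, or let $t=0$ and $p$ be arbitrary. There are an open neighborhood $N$ of $p$ and a finite tree of sign tests with the following properties.

(i) Each test concerns a rational function that is not identically zero. The functions on any one branch are computed together by a straight-line program of length $O(T)$, defined throughout $N$.

(ii) The branch followed by an admissible $x\in N$ determines the outcomes of the run on $x$ up to some step $t'$, and contains at most $t'-t$ tests. Either the run has ended by step $t'$, or $t'>t$ and step $t'$ is a magnification.

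*Proof.* After step $t$, the registers hold rational functions whose straight-line program is defined near $p$. We follow the subsequent steps, shrinking $N$ finitely many times.

A sign test becomes a node of the tree. Consider next an operation $\lfloor f\rfloor$. If $f(p)$ is not an integer, the result is constant near $p$. If $f(p)$ is an integer $m$, the result near $p$ is $m-1$ or $m$, and a test of $f-m$ decides which.

Finally, consider a division by $g$. If $g(p)\neq0$, shrink $N$ so that $g$ has no zero in $N$, and continue. If $g(p)=0$, shrink $N$ so that $|g|<1$ on $N$. The division is then a magnification; we test the sign of $g$ and end the branch.

Tests of identically zero functions have a forced result and are omitted. □

**Theorem 1.** A program without magnifications needs $\Omega(n\log n)$ steps for the feasibility problem.

*Proof.* Apply lemma 1 with $t=0$ at the point where all data vanish. Since there is no magnification, all instances with sufficiently small data are decided by a computation tree of depth $O(T)$ without floors.

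Now use the instances of [5], scaled by a small constant. Before scaling, let $Q=[0,n]$ and $a\in[0,n]^n$. In the closed case, take the intervals $[a_i,a_i+1]$. In the open case, take the intervals $(a_i,a_i+1)$ together with $(j-\frac12,j+\frac12)$ for $j=0,\dots,n$. In both cases, the vectors $a$ for which $Q$ is covered form $n!$ connected components, and fact 1 applies. □

After a magnification by $g$, this argument fails, because $1/g$ is unbounded near $p$. We shall therefore move to a nearby point at which none of the tests vanishes. Most coordinates will be moved to a coarse grid. The next lemma limits the number of coordinates that need a further, individual perturbation.

Fix positive integers $w_1,\dots,w_n$, and write $\varepsilon^w u$ for $(\varepsilon^{w_1}u_1,\dots,\varepsilon^{w_n}u_n)$. Say that a function $G$ has *exponent* $e\in\mathbb{Z}_{\ge0}^n$ at $z$ if

$$G(z+\varepsilon^w u)=\varepsilon^{w\cdot e}\,\Gamma(\varepsilon,u),\qquad \Gamma(0,u)=\gamma\,u_1^{e_1}\cdots u_n^{e_n},\tag{1}$$

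where $\gamma\ne0$ and $\Gamma$ is analytic in a neighborhood of $\{0\}\times\mathbb{R}^n$. The *support* of $e$ is $\{i\mid e_i>0\}$. Exponents add when functions are multiplied.

**Lemma 2.** Let $Z\subseteq\mathbb{R}^n$ be a product of $n$ sets of size $M$, and let $G$ be computed by a straight-line program of length $s$ defined on $Z$. For every $R\subseteq\{1,\dots,n\}$, the number of points of $Z$ at which $G$ has an exponent with support $R$ is at most $2^{O(s+n)}M^{n-|R|}$.

*Proof.* Fix the coordinates $z_i$ for $i\notin R$. It suffices to show that at most $2^{O(s+n)}$ of the points in question have these coordinates. For $\varepsilon>0$, consider the system

$$x_i=z_i+\varepsilon^{w_i}\quad(i\notin R),\qquad\quad \varepsilon^{w_i}\frac{\partial G}{\partial x_i}(x)=G(x)\quad(i\in R),\tag{2}$$

on the set where the straight-line program is defined. It does not depend on the coordinates $z_i$ with $i\in R$. By facts 1 and 2, it has at most $2^{O(s+n)}$ isolated solutions.

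Let $z$ be one of the points to be counted, with exponent $e$, and substitute $x=z+\varepsilon^w u$. Where $\Gamma\ne0$, system (2) becomes

$$u_i=1\quad(i\notin R),\qquad\quad \frac{1}{\Gamma}\,\frac{\partial\Gamma}{\partial u_i}=1\quad(i\in R).$$

At $\varepsilon=0$, the second group of equations reads $e_i/u_i=1$. It has the solution $u_i=e_i$, at which $\Gamma\neq0$ and the Jacobian is nonsingular. By the implicit function theorem, for all small $\varepsilon>0$, system (2) has an isolated solution, and this solution tends to $z$ as $\varepsilon\to0$. For small $\varepsilon$, distinct points $z$ thus give distinct isolated solutions. □

Call a subset of $\mathbb{R}^n$ *symmetric* if it is invariant under all permutations of the coordinates.

**Proposition 1.** Consider a finite family of programs. Assume that each admits all inputs in $(0,1)^n$, halts within $T$ steps, where $T\ge n\ge2$, and performs at most $k$ magnifications. There is a finite symmetric set $S$ such that every program has a stable point in $S\cap(0,1)^n$, and

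(a) $\log|S|=O\big((k+1)\sqrt{Tn\log n}\big)$.

If the programs are local with a common constant $c$, one can instead ensure that

(b) $\log|S|=O\big(T\log(2+nk/T)\big)$.

The implied constants do not depend on the size of the family.

*Proof.* We proceed in $k+1$ rounds. After $j$ rounds, each program has its own point $p\in(0,1)^n$ and time $t$ such that

- $p$ is $t$-stable, and
- on all inputs near $p$, the first $t$ steps either complete the run or include at least $j$ magnifications.

Initially, $p=(\frac12,\dots,\frac12)$ and $t=0$. After $k+1$ rounds the run must be complete, so that $p$ is stable.

In a round, apply lemma 1 to each program, taking $N$ inside the cube and inside the neighborhood just mentioned. Choose one number $\delta>0$ such that $p+[0,\delta]^n\subseteq N$ for all programs. Call a point of $N$ *regular* if no test on the branch it follows vanishes at it. All points near a regular point follow the same branch. Hence any regular point, with the time $t'$ of its branch, satisfies the conditions for the next round. It remains to find regular points using few different displacements.

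*Case (a).* Let $M\ge2$ be an integer. For a given program, consider the grid

$$Z=p+\tfrac{\delta}{M}\{1,\dots,M\}^n.$$

Write each test function of each tree as a quotient of polynomials whose denominator has no zero in the corresponding $N$. Let $D$ bound the degrees of all numerators, and put $w_i=(D+1)^i$. Distinct monomials of degree at most $D$ have distinct weights $w\cdot e$. Expanding a numerator around $z$ and taking its monomial of least weight, we see that every test function has an exponent at every $z\in Z$.

By (1), for all small $\varepsilon>0$, the point $z+\varepsilon^w(1,\dots,1)$ is regular and follows a branch $\beta(z)$ that does not depend on $\varepsilon$. Let $G_\beta$ be the product of the test functions on a branch $\beta$, and let $R(z)$ be the support of the exponent of $G_{\beta(z)}$ at $z$.

Let $u$ be the 0–1 vector with support $R(z)$. The exponent of each test on $\beta(z)$ has its support in $R(z)$. Therefore, replacing $(1,\dots,1)$ by $u$ leaves its leading term in (1) unchanged. It follows that $z+\varepsilon^w u$ also follows $\beta(z)$ and is regular, for all small $\varepsilon>0$.

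We claim that $R(z)$ is small for some $z$. Let $r=\min_z|R(z)|$. At most $2^T$ branches have only nonzero signs, and each $G_\beta$ has a straight-line program of length $O(T)$. Summing the bound of lemma 2 over these branches and over all sets $R$ with $|R|\ge r$ gives

$$M^n\le 2^{CT}M^{n-r}$$

for an absolute constant $C$. Thus $r\le\rho$, where $\rho=\lfloor CT/\log M\rfloor$.

Fix one $\varepsilon$ that is small enough for all programs. Each program then reaches a regular point by a displacement $\frac{\delta}{M}q+\eta$, where $q\in\{1,\dots,M\}^n$ and $\eta$ has at most $\rho$ nonzero coordinates, all in $\{\varepsilon^{w_1},\dots,\varepsilon^{w_n}\}$. The vectors of this form make up a symmetric set of size at most $M^n(n^2+1)^\rho$.

Let $S$ consist of all points obtained from $(\frac12,\dots,\frac12)$ by adding one such vector for each round. Then

$$\log|S|=O\Big((k+1)\Big(n\log M+\frac{T\log n}{\log M}\Big)\Big),$$

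and the choice $\log M=\lceil\sqrt{(T\log n)/n}\,\rceil$ gives (a).

*Case (b).* There is an integer $L=L(c)$ with the following property. If each side of a box of dimension at most $c$ is cut into $L$ equal parts, then any nonzero polynomial of degree at most $2c$ has no zero on one of the resulting closed boxes. Indeed, rescale the box to the unit cube and the polynomial to maximum absolute value 1. Its gradient is then bounded in terms of $c$, since all norms on a finite-dimensional space are equivalent. A small box containing a point of maximum absolute value will therefore do.

Start from the box $p+[0,\delta]^n$ and descend the tree. At each test, apply this property to the product of the numerator and the denominator. By shrinking at most $c$ sides, we give the test a constant nonzero sign on the box. The center of the final box is regular.

The displacement of each coordinate is specified by a word over $\{1,\dots,L\}$. Over all rounds, a program meets at most $T$ tests. Its final point is thus specified by $n(k+1)$ words of total length at most $cT$. The set $S$ of all points so specified is symmetric, and

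$$|S|\le\binom{n(k+1)+cT}{cT}L^{cT},$$

which gives (b). □

**Proposition 2.** Consider the following problems:

(P1) Given $x\in(0,1)^n$, decide whether its coordinates are pairwise distinct.

(P2) Given $a,b\in(0,1)^n$, decide whether $b$ is a permutation of $a$.

For either problem, a program with at most $k$ magnifications needs $\Omega\big(n\log n/(k+1)^2\big)$ steps. If it is local, it needs $\Omega\big(n\log n/\log(2+k/\log n)\big)$ steps.

*Proof.* Both problems require $\Omega(n)$ steps to read the input, so we may assume $T\ge n$. We show in each case that proposition 1 produces a set $S$ with

$$n!\le|S|^2\,2^{O(T)}.\tag{3}$$

For (P1), apply proposition 1 to the given program. Points with distinct coordinates are dense, so every stable point is accepted and has distinct coordinates. Since $S$ is symmetric, $|S|\ge n!$.

For (P2), let $A$ be the given program. For each permutation $\pi$, let $A_\pi$ be the program that on input $x$ runs $A$ on $(x,\pi x)$. Apply proposition 1 to this family, and let $p_\pi\in S$ be a stable point of $A_\pi$. Each pair $(p_\pi,\pi p_\pi)$ lies in $S^2$.

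Fix a pair $(p,p')$ that arises in this way, and let $\Pi$ be the set of permutations giving it. Let $W$ be the set of inputs on which $A$ has the same outcomes as on $(p,p')$. All inputs in $W$ are accepted. Choose $x$ with distinct coordinates and so close to $p$ that, by stability, $(x,\pi x)\in W$ for all $\pi\in\Pi$.

The set $\{b\mid(x,b)\in W\}$ contains only permutations of $x$. It is therefore finite, with at least $|\Pi|$ elements. Membership in it is decided by a computation tree of depth $O(T)$: follow the run, and replace each outcome $\lfloor f\rfloor=m$ by the tests $m\le f<m+1$. By fact 1, $|\Pi|\le2^{O(T)}$, and (3) follows.

Now put $\lambda=(n\log n)/T$. From (3) and (a), we get $\lambda=O((k+1)\sqrt\lambda+1)$, that is, $\lambda=O((k+1)^2)$. From (3) and (b), we get $\lambda=O(\log(2+\lambda k/\log n))$. For $\lambda\ge1$, the latter logarithm is at most $\log\lambda+\log(2+k/\log n)$, so that $\lambda=O(\log(2+k/\log n))$. □

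**Theorem 2.** For each of MIN-CLOSED, MIN-OPEN, MAX-CLOSED and MAX-OPEN, a deterministic program with at most $k$ magnifications needs

$$\Omega\Big(\frac{n\log n}{(k+1)^2}\Big)$$

steps. A local one needs

$$\Omega\Big(\frac{n\log n}{\log(2+k/\log n)}\Big)$$

steps.

*Proof.* A correct program must read $\Omega(n)$ numbers, and the depth of the point it returns can be computed in $O(n)$ further steps. We may therefore assume that it also returns the optimal value.

Given $a,b\in(0,1)^n$, take $Q=[0,1]$ and, for each $i$, one interval from $a_i$ to $2$ and one from $-1$ to $b_i$.

First let $a=b=x$, and let $\mu(y)$ be the number of coordinates of $x$ equal to $y$. The depth of $y\in Q$ is $n+\mu(y)$ for closed intervals and $n-\mu(y)$ for open ones. Hence MAX-CLOSED and MIN-OPEN each solve (P1).

For MIN-CLOSED and MAX-OPEN, a small displacement of a point cannot make its depth worse. So the optimum is attained at a point $y$ that is not an endpoint. The depth of such a point is $n+\varphi(y)$, where

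$$\varphi(y)=|\{i\mid a_i<y\}|-|\{i\mid b_i<y\}|.$$

Two runs, with $a$ and $b$ exchanged in the second, decide whether $\varphi$ vanishes at all such points. This solves (P2) with at most $2k$ magnifications.

These reductions preserve locality, so proposition 2 applies. □

In particular, a linear-time program needs $\Omega(\sqrt{\log n})$ magnifications, and $n^{\Omega(1)}$ of them if it is local.

## 4. Sorting integers and the feasibility problem

We now show that a single magnification defeats the bound of theorem 1. The main step is to sort integers in time independent of their size. We shall express the rank of each integer as the floor of one rational function, built from the data, and evaluate this function $n$ times at constant amortized cost.

Let $x_1,\dots,x_n$ be integers, $n\ge2$. Replacing $x_i$ by $nx_i+i$, we may assume that they are distinct. Put $K=4n$ and, for $i=2,\dots,n$,

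$$P_i(t)=\prod_{j<i}(t-x_j),\qquad u_i=|P_i(x_i)|,\qquad v_i=|P_i'(x_i)|,$$

$$\sigma_i=\frac{v_i}{u_i}=\Big|\sum_{j<i}\frac1{x_i-x_j}\Big|.$$

The numbers $\sigma_i$ detect all distances in the data, up to a factor that depends only on $n$.

**Lemma 3.** If $j<m$ and $D=|x_m-x_j|$, then $K^{-m}\le\sigma_iD\le K^m$ for some $i$.

*Proof.* We use induction on $m$. If two of $x_1,\dots,x_{m-1}$ are at a distance in $[D/K,KD]$, the induction hypothesis applied to them gives the result.

Otherwise, each of $x_1,\dots,x_{m-1}$ is either *near*, at distance less than $D/K$ from $x_j$, or *far*, at distance more than $KD$ from $x_j$. The near points include $x_j$. They all lie on the same side of $x_m$, at distances between $7D/8$ and $9D/8$ from it. The far points are more than $3nD$ away from $x_m$. Consequently,

$$\tfrac89-\tfrac13\le\sigma_mD\le\tfrac87n,$$

and we can take $i=m$. □

The following construction adapts Newman's rational approximation of $|t|$ [13] to these scales. Define the integer polynomials

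$$f(t)=\prod_{i=2}^n(K^nu_i+v_it),\qquad g(t)=\Big(\prod_{l=0}^{2n}f(K^lt)\Big)^{K^2},\qquad h(t)=g(t)+g(-t).$$

**Lemma 4.** For every $i$,

$$|\{j\mid x_j<x_i\}|=\Big\lfloor\sum_{j=1}^n\frac{g(x_i-x_j)}{h(x_i-x_j)}\Big\rfloor.$$

*Proof.* Let $D>0$ be a distance between two of the points. Then $g(D)>0$ and

$$\frac{g(-D)}{g(D)}=\prod_{i,l}\Big(\frac{1-y_{il}}{1+y_{il}}\Big)^{K^2},\qquad y_{il}=K^{l-n}\sigma_iD\ge0.$$

As $K^2$ is even, every factor lies in $[0,1]$. By lemma 3, some $y_{il}$ lies in $[1/K,1]$. Hence

$$0\le g(-D)/g(D)\le(1-1/K)^{K^2}\le1/K.$$

So $g/h$ is within $1/K$ of 1 at $D$, and within $1/K$ of 0 at $-D$. At 0 it equals $\frac12$. The sum in the statement therefore differs from $|\{j\mid x_j<x_i\}|+\frac12$ by less than $\frac14$. □

To evaluate this sum quickly, we use an observation due to Bshouty (see Lürwer-Brüggemeier and Ziegler [11]). Let $\|F\|$ denote the sum of the absolute values of the coefficients of a polynomial $F$.

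**Lemma 5.** Let $\tau\ge2$ and $\Delta\ge1$ be integers, and put $W=\tau^{2\Delta}$. Let $F$ be an integer polynomial of degree at most $\Delta$ with $\|F\|\le\tau^\Delta$. For every integer $t$ with $|t|\le\tau$,

$$F(t)=\big((F(3W)+W)\bmod(3W-t)\big)-W.$$

*Proof.* We have $F(3W)\equiv F(t)\pmod{3W-t}$ and $0\le F(t)+W\le2W<3W-t$. □

Thus $m$ values of $F$ cost one evaluation of $F$ and $O(m+\log\Delta)$ further steps.

**Theorem 3.** Any $n$ integers can be sorted in $O(n)$ steps using addition, subtraction, multiplication, integer division, comparisons and indirect addressing.

*Proof.* Write the sum in lemma 4 as $E(x_i)/H(x_i)$, where

$$H(t)=\prod_jh(t-x_j),\qquad E(t)=\sum_jg(t-x_j)\prod_{l\ne j}h(t-x_l).$$

Let $U=\max(K,|x_1|,\dots,|x_n|)$. The numbers $\|P_i\|,\|P_i'\|,u_i,v_i$ are at most $U^{O(n)}$. It follows that $\|f\|\le U^{O(n^2)}$, that $\|g\|\le U^{O(n^5)}$, and that $\|E\|,\|H\|\le U^{O(n^6)}$. All degrees are $O(n^5)$. So lemma 5 applies to all these polynomials with one value $\Delta=O(n^6)$. In each application, we take for $\tau$ the maximum of $U$ and the absolute values of the arguments.

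First take $\tau=U$. The recurrences

$$P_{i+1}(t)=(t-x_i)P_i(t),\qquad P_{i+1}'(t)=(t-x_i)P_i'(t)+P_i(t)$$

give all $P_i(3W)$ and $P_i'(3W)$ in $O(n)$ steps. Lemma 5 then gives each $u_i$ and $v_i$ in constant time. We continue as follows.

1. One value of $f$ costs $O(n)$ steps. By lemma 5, so do any $O(n)$ values of $f$.
2. One value of $g$ requires $2n+1$ values of $f$, their product, and a power obtained by repeated squaring. It costs $O(n)$ steps. By lemma 5, so do any $O(n)$ values of $g$.
3. One value of $(E,H)$ requires the $2n$ values $g(\pm(t-x_j))$ and the addition of $n$ fractions, keeping numerators and denominators separate. It costs $O(n)$ steps. By lemma 5, so do the values at $x_1,\dots,x_n$.

By lemma 4, the quotients $\lfloor E(x_i)/H(x_i)\rfloor$ are the ranks, and we store each number at the position given by its rank. □

Real endpoints may be arbitrarily close to one another, so rounding does not in general reveal their order. For the feasibility problem, however, the full order is not needed.

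**Procedure 1** (to solve the feasibility problem):

1. If $Q$ is a single point, test it directly and stop. Otherwise, delete the intervals of length zero; if none remains, return "yes".
2. Let $\delta$ be the smallest length of an interval, and compute $1/\delta$.
3. Sort the integers $\lfloor x\cdot(1/\delta)\rfloor$ over all endpoints $x$. Endpoints with the same integer form a *bucket*.
4. In each bucket, replace every left endpoint by the smallest left endpoint of the bucket, and every right endpoint by the largest right endpoint of the bucket.
5. Order each bucket, and scan the modified intervals for an uncovered point of $Q$.

**Theorem 4.** The feasibility problem can be solved deterministically in $O(n)$ steps, with at most one magnification.

*Proof.* Open intervals of length zero are empty. Closed ones cannot complete a covering of a segment of positive length, since the part left uncovered by the other intervals is relatively open. This justifies step 1.

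Step 4 does not change the union of the intervals. Indeed, suppose that a left endpoint $a_i$ is moved to $a_j<a_i$, where $B_j$ has endpoints $a_j$ and $b_j$. Then $a_i<a_j+\delta\le b_j$, so the part added to $B_i$ was already contained in $B_j$. This holds for open as well as closed intervals, and right endpoints behave symmetrically.

After step 4, each bucket contains at most two distinct values, so step 5 takes linear time. Step 3 does so by theorem 3. Only step 2 can involve a magnification. □

**Remark 1.** The same scan gives the length of the union. The lower bound of [8] therefore also disappears in this model.

## 5. Faster algorithms for the covering problems

Theorem 2 assumes that the program is deterministic and that it performs few magnifications. We show that the bound $\Omega(n\log n)$ fails if either assumption is dropped. It suffices to sort $n$ arbitrary real numbers, ties being allowed. For this, we combine theorem 3 first with Rabin's sampling idea [16], and then with a recursion in the style of Fortune and Hopcroft [7].

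**Theorem 5.** A randomized program with at most one magnification sorts $n$ real numbers, and hence solves the covering problems, in $O(n)$ expected steps. Its answer is always correct.

*Proof.* Draw $n$ ordered pairs of indices independently and uniformly. Let $\delta$ be the smallest nonzero distance $|x_i-x_j|$ among the pairs drawn, or let $\delta=1$ if there is none. Compute $1/\delta$, and use theorem 3 to sort the numbers into buckets according to $\lfloor x_i\cdot(1/\delta)\rfloor$. Sort each bucket by repeatedly removing its minimum, together with all copies of it.

An element takes part in one pass for its own value and in one pass for each smaller value in its bucket. The total time is thus $O(n+Y)$, where $Y$ is the number of ordered pairs with $0<|x_i-x_j|<\delta$.

List the pairs at nonzero distance in nondecreasing order of distance. If $Y\ge r$, none of the first $r$ pairs was drawn. This has probability at most $(1-r/n^2)^n\le e^{-r/n}$. Summing over $r\ge1$ shows that the expectation of $Y$ is at most $n$. □

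**Remark 2.** Fortune and Hopcroft [7] examined whether the speed of Rabin's algorithm is due to randomization or to the floor function. By proposition 2 and theorem 5, for any fixed number $k\ge1$ of magnifications, finding the closest pair on the line has randomized complexity $\Theta(n)$ and deterministic complexity $\Theta(n\log n)$.

For a positive integer $q$, call the intervals $[j/q,(j+1)/q)$, $j\in\mathbb{Z}$, the *$q$-cells*. To *sort a list at resolution $q$* means to sort the integers $\lfloor qx\rfloor$ by theorem 3, and then to apply the following procedure to the contents of each $q$-cell that holds at least two elements of the list.

**Procedure 2** (to sort a list of $m$ real numbers):

1. If $m\le4$, sort directly and stop. Otherwise, split the list into at most $\lceil\sqrt m\rceil$ groups of size at most $\lceil\sqrt m\rceil$, and set $q\leftarrow1$.
2. For each group in turn:
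   - sort it at resolution $q$;
   - keep one copy of each of its values and set the other copies aside;
   - if at least two values remain, with smallest gap $\gamma$, set $q\leftarrow q(\lfloor1/\gamma\rfloor+1)$.
3. Sort all remaining elements at resolution $q$, and put back the copies.

**Theorem 6.** With no restriction on magnifications, $n$ real numbers can be sorted, and the covering problems can be solved, deterministically in $O(n\log\log n)$ steps.

*Proof.* Each change of $q$ refines the cells. In step 3, a cell contains at most one element of each group. Thus all recursive calls have sizes $m_j$ between 2 and $\lceil\sqrt m\rceil$, and the recursion has depth $O(\log\log n)$. Apart from these calls, Procedure 2 takes $O(m)$ steps. It clearly sorts correctly.

We claim that $\sum_j(m_j-1)\le m-1$. Let $\Phi$ be the number of elements not set aside, minus the number of $q$-cells that they occupy. Initially, $\Phi\le m-1$.

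Consider a call in step 2 on $m_j$ elements with $s$ distinct values. Then $m_j-s$ elements are set aside, and after the update of $q$ their cell gives rise to at least $s$ occupied cells. This lowers $\Phi$ by at least $m_j-1$. Different calls for the same group concern different cells, so these decreases add up. For the calls in step 3, $\sum(m_j-1)$ equals the remaining value of $\Phi$. The claim follows.

Since $m_j\le2(m_j-1)$, the calls at each depth of the recursion have total size at most $2n$. □

## 6. Discussion

For the feasibility problem, theorems 1 and 4 determine the deterministic complexity for every number of magnifications. For the covering problems, our deterministic bounds are tight when this number is bounded and, for local programs, when it is $O(\log n)$. With unrestricted magnifications we have no superlinear lower bound, and the gap between $\Omega(n)$ and $O(n\log\log n)$ remains open. A first step would be to remove the assumption of locality from the second bound of theorem 2.

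The integers used in theorem 3 are longer than the input numbers by a factor polynomial in $n$. Unit-cost arithmetic with rounding is known to be very powerful [17], which adds to the force of the lower bounds and limits the practical meaning of the upper bounds. We do not know whether feasibility can be decided in linear time when the floor function may return only $O(\log n)$ bits.
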